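# Prescribing the set of optimal controls for two-dimensional second grade fluids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the velocity tracking problem for a second grade fluid that starts from rest in a smooth, bounded, simply connected plane domain, with a Navier slip condition. The viscosity, the viscoelastic parameter, the time horizon and the cost coefficient are arbitrary positive numbers. The admissible set is any bounded, closed, convex subset of $L^2(0,T;H^1)$ containing a sufficiently large ball about the origin. We prove that for every nonempty compact set $K\subset\mathbb R^2$ there is a target, of any prescribed finite smoothness, whose set of globally optimal controls is bi-Lipschitz homeomorphic to $K$. The control constraint is inactive at all of them. In particular, the optimal controls can form a disc or a Cantor set. For the Navier–Stokes equations with an inactive constraint, by contrast, they have finitely many connected components.

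## 1. Introduction

Steering a flow towards a desired velocity at moderate expense is a basic task in the control of fluids. Since the equations of motion are nonlinear, the resulting minimization problem is not convex. Before computing an optimal control, one would therefore like to know how many there are.

Second grade fluids are among the simplest models of viscoelastic liquids [13]. In two dimensions their equations are globally well posed, both with the no-slip condition [10] and with the Navier slip condition [7]. In the latter case, Arada and Cipriano [4] proved that the tracking problem has a solution and derived the first-order optimality conditions. Almeida, Chemetov and Cipriano [3] then showed that the optimal control is unique, and satisfies a second-order sufficient condition, when the cost coefficient exceeds a threshold depending on the target and the other data. Kinra [17] obtained a similar uniqueness result for a boundary mixing problem. These theorems leave open what happens below the threshold.

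For the Navier–Stokes equations, the uniqueness question was studied by Fursikov [15]. Chebotarev [8] gave conditions under which the solutions of a steady control problem form a finite-dimensional compact set. Pighin [18] constructed targets with at least two global minimizers for semilinear elliptic equations in a ball. Christof and Hafemeyer [9] proved non-uniqueness for every non-affine, weakly continuous control-to-state mapping, provided that both a desired state and a desired control may be chosen. Cost landscapes with several stationary points are computed in [12].

In this article we show that the set of optimal controls of a second grade fluid can be **any nonempty compact subset of the plane**, up to a bi-Lipschitz homeomorphism (Theorem 4.4). The domain is any smooth, bounded, simply connected one, the positive parameters are arbitrary, and only the target is chosen. We assume that the fluid starts from rest and that the admissible set contains a ball whose radius is large but independent of the compact set. We know of no earlier tracking problem for a partial differential equation in which such infinite sets of minimizers have been prescribed through the target alone.

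In fact, we prescribe the cost exactly on a two-dimensional disc of controls containing all the minimizers (Theorem 4.3). It follows that a unique optimal control can violate any given growth condition. The Cantor sets are a non-Newtonian effect: for the Navier–Stokes equations with an inactive constraint, the optimal controls have finitely many connected components (Theorem 4.5).

The mechanism is the following. In a second grade fluid the potential vorticity is transported by the flow, and its damping rate stays bounded at short wavelengths. Our target consists of two patterns of size $\varepsilon$, displayed at times $t_1<t_2$. The optimal control imprints the first pattern on the fluid. The cost then depends on how this imprint overlaps the second pattern, and hence on its displacement $\varepsilon\zeta$ between the two times. To leading order, the cost is a quadratic form in $\zeta$ plus a convolution of the two patterns.

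This approximation is not sufficient, because an arbitrarily small error can destroy a Cantor set of minimizers. We therefore give the first pattern a cusp, which makes the convolution elliptic, and use the second pattern to cancel the error exactly.

Two ideas come from other work. The smoothness of the equations in Lagrangian variables goes back to Ebin and Marsden [14], and to Shkoller [20] for the averaged Euler equations with boundary. The treatment of one frequency at a time is modelled on paracomposition [2] and on Hörmander's approach to the Nash–Moser theorem [16].

Section 2 states the problem and collects the estimates that we need. Section 3 reduces the problem to two real variables. Section 4 contains the main results.

## 2. Formulation of the problem and preliminary results

Let $\mathcal O\subset\mathbb R^2$ be a bounded, simply connected domain with $C^\infty$ boundary $\Gamma$, unit normal $\mathrm n$ and unit tangent $\tau$. We assume that $0\in\mathcal O$. Fix $\alpha,\nu,\lambda,T>0$ and set $Q=(0,T)\times\mathcal O$. With $\upsilon(y)=y-\alpha\Delta y$ and $Dy=\frac12(\nabla y+\nabla y^T)$, the state equation is

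$$
\begin{cases}
\partial_t\upsilon(y)-\nu\Delta y+\operatorname{curl}\upsilon(y)\times y+\nabla\pi=u,\quad \operatorname{div}y=0&\text{in }Q,\\
y\cdot \mathrm n=0,\quad (\mathrm n\cdot Dy)\cdot\tau=0&\text{on }(0,T)\times\Gamma,\\
y(0)=0&\text{in }\mathcal O.
\end{cases}\tag{2.1}
$$

Let $W$ be the space of divergence-free $H^2$ fields satisfying both boundary conditions. We abbreviate $L^\infty(0,T;H^2)$ to $L^\infty H^2$, and similarly for other spaces. The control space is $\mathcal U=L^2H^1$, and $\mathcal B_L$ is its closed ball of radius $L$ about $0$. The disc of radius $R$ about $0$ in $\mathbb R^2$ is $B_R$.

Given a nonempty, bounded, closed, convex set $\mathcal U_{ad}\subset\mathcal U$ and a target $y_d\in L^2(Q)$, the control problem of [3] reads

$$
(\mathcal P)\qquad \underset{u\in\mathcal U_{ad}}{\text{minimize}}\quad J(u)=\frac12\int_Q|S(u)-y_d|^2+\frac\lambda2\int_Q|u|^2 ,
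$$

where $S(u)$ solves (2.1). We denote the set of its global solutions by $\mathcal M(y_d)$. The following facts are proved in [7, 4]; see also [3, Lemmas 2.2, 2.3 and Theorem 2.5].

**Lemma 2.1.** *For $u\in\mathcal U$, system (2.1) has a unique solution $y=S(u)\in L^\infty(W\cap H^3)$ with $\partial_ty\in L^2H^1$. For $u,u'\in\mathcal B_L$,*
$$\|S(u)\|_{L^\infty H^3}\le C_L,\qquad \|S(u')-S(u)\|_{L^\infty H^2}\le C_L\|u'-u\|_{L^2(Q)}.$$
*Moreover, $\mathcal M(y_d)$ is nonempty.*

We also use the elliptic theory of the system

$$
\upsilon(y)+\nabla\pi=v_0,\quad \operatorname{div}y-c=v_1\ \text{ in }\mathcal O,\qquad y\cdot\mathrm n=v_2,\quad(\mathrm n\cdot Dy)\cdot\tau=v_3\ \text{ on }\Gamma, \tag{2.2}
$$

where $\pi$ has mean zero and $c$ is an unknown constant. Let $1<\tilde p<\infty$ and let $j\ge0$ be an integer. Then (2.2) is uniquely solvable, and the map $(v_0,v_1,v_2,v_3)\mapsto(y,\pi,c)$ is bounded from $W^{j,\tilde p}\times W^{j+1,\tilde p}\times W^{j+2,\tilde p}\times W^{j+1,\tilde p}$ to $W^{j+2,\tilde p}\times W^{j+1,\tilde p}\times\mathbb R$ [1, 19].

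Write $y=Gv_0$ when $v_1=v_2=v_3=0$. The operator $G$ is symmetric in $L^2$ and annihilates gradients. With $\nabla^\perp=(-\partial_2,\partial_1)$ and the Dirichlet Laplacian $\Delta_D$, set

$$
\mathcal K=G\nabla^\perp\Delta_D^{-1},\qquad \mathcal K^*=-\Delta_D^{-1}\operatorname{curl}G. \tag{2.3}
$$

These operators are adjoint to each other and gain three derivatives. Since $\mathcal O$ is simply connected, $\mathcal K\operatorname{curl}=G$ and $\nabla^\perp\mathcal K^*=-G$. In terms of the potential vorticity $q=\operatorname{curl}\upsilon(y)$ and $\kappa=\nu/\alpha$, system (2.1) is equivalent to

$$
\partial_tq+y\cdot\nabla q+\kappa q=\kappa\operatorname{curl}y+\operatorname{curl}u,\qquad y=\mathcal Kq,\qquad q(0)=0. \tag{2.4}
$$

Our targets have the form $y_d=-\upsilon(\nabla^\perp\phi)$ with $\phi\in C_c^3(Q)$. Integration by parts gives $\int_Qy_d\cdot y=\int_Q\phi q$. Thus $J$ differs by a constant from

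$$
J_\phi(u)=\int_Q\Big(\frac12|y|^2+\frac\lambda2|u|^2-\phi q\Big). \tag{2.5}
$$

We write the adjoint equation in scalar form, with an additional field $v\in L^\infty L^2$ that will carry a Lagrange multiplier:

$$
-\partial_t\chi-y\cdot\nabla\chi+\kappa\chi=\phi+\mathcal K^*\big(q\nabla\chi-\kappa\nabla^\perp\chi-y+v\big),\qquad\chi(T)=0. \tag{2.6}
$$

The next identity is a version of the duality relations in [3, 4].

**Lemma 2.2.** *Let $u,u'\in\mathcal U$ have states $(y,q)$ and $(y',q')$, and put $\bar u=u'-u$, $\bar y=y'-y$, $\bar q=q'-q$. If $\chi\in L^\infty(H^2\cap H^1_0)$ solves (2.6), then*

$$
J_\phi(u')-J_\phi(u)=\int_Q\Big((\lambda u+\nabla^\perp\chi)\cdot\bar u+v\cdot\bar y-\bar q\,\bar y\cdot\nabla\chi+\frac12|\bar y|^2+\frac\lambda2|\bar u|^2\Big). \tag{2.7}
$$

**Proof.** We have $\partial_t\bar q\in L^2H^{-1}$ and $\partial_t\chi\in L^\infty H_0^1$. Testing the difference of the two equations (2.4) with $\chi$ gives
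$$\int_Q\bar q\,(-\partial_t\chi-y\cdot\nabla\chi+\kappa\chi)-(q+\bar q)\,\bar y\cdot\nabla\chi=-\int_Q(\kappa\bar y+\bar u)\cdot\nabla^\perp\chi .$$
Inserting (2.6) and using $\bar y=\mathcal K\bar q$, we obtain
$$\int_Qy\cdot\bar y-\phi\bar q=\int_Q\bar u\cdot\nabla^\perp\chi+v\cdot\bar y-\bar q\,\bar y\cdot\nabla\chi.$$
Expanding (2.5) now yields (2.7). ∎

From now on $p=7/5$ and $p_0=14/13$. The Sobolev and Hölder inequalities give

$$
W^{3,p}\subset W^{2,4}\subset C^1(\overline{\mathcal O}),\qquad L^p\cdot W^{1,p}\subset L^{p_0},\qquad W^{3,p_0}\subset H^2\subset W^{2,p}. \tag{2.8}
$$

**Lemma 2.3.** *There is $\delta_0=\delta_0(\mathcal O,T)>0$ with the following property. If $\|y\|_{L^\infty W^{2,4}}\le\delta_0$ and $\|q\|_{L^\infty L^p}\le C_0$, then (2.6) has a unique solution in $L^\infty(H^2\cap H_0^1)$, and*
$$\|\chi\|_{L^\infty W^{2,p}}\le C\mathsf a,\qquad\|\chi\|_{L^\infty H^2}\le2\|\phi\|_{L^1H^2}+C\mathsf a.$$
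*Here $\mathsf a=\|\phi\|_{L^1W^{2,p}}+\|y\|_{L^\infty L^2}+\|v\|_{L^\infty L^{p_0}}$, and $C$ depends on $C_0$.*

**Proof.** Let $X_{t,t'}$ be the flow of $y$ from time $t$ to time $t'$. Equation (2.6) is equivalent to
$$\chi(t)=\int_t^Te^{-\kappa(t'-t)}\big[\phi+\mathcal K^*(q\nabla\chi-\kappa\nabla^\perp\chi-y+v)\big](t')\circ X_{t,t'}\,dt'.$$
For small $\delta_0$, the flow is close to the identity in $W^{2,4}$. Composition with it then has norm at most $2$ on $W^{2,p}$ and on $H^2$. By (2.8), the $H^2$ norm of the $\mathcal K^*$ term is at most $C(\|\chi(t')\|_{W^{2,p}}+\mathsf a)$. Picard iteration gives existence and uniqueness. Gronwall's lemma gives the first estimate, and the second follows from the integral equation. ∎

## 3. Reduction to a two-dimensional problem

Fix an integer $d\ge1$, which will be the regularity of the target. Choose an odd integer $k=2N-1\ge d+4$ and set
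$$s=k+\tfrac34,\qquad\beta=k+\tfrac92,\qquad r=s+\beta,\qquad t_1=\tfrac T3,\qquad t_2=\tfrac{2T}3.$$
Neither $\beta$ nor $r$ is an integer, and $C^r$ denotes the Hölder space. The parameter $\varepsilon>0$ is always assumed small enough, and
$$\gamma=\varepsilon^{1/7}.$$
Constants do not depend on $\varepsilon$ unless we say so.

### 3.1. The optimality system in Lagrangian variables

Let $W^{j,\tilde p}_\varepsilon$ be the space $W^{j+k,\tilde p}(\mathcal O)$ with the norm
$$\|w\|_{j,\tilde p}=\sum_{i=0}^k\varepsilon^i\|w\|_{W^{j+i,\tilde p}}.$$
The elliptic estimates hold in these norms uniformly in $\varepsilon$. By Leibniz's rule, so do the embeddings and the product rule in (2.8). Likewise, $W_\varepsilon^{2,p}$ multiplies $W^{j,p}_\varepsilon$ and $W^{j,p_0}_\varepsilon$ for $j\le2$. We call a family of $C^\infty$ maps *uniformly smooth* if the maps and each of their derivatives are bounded independently of $\varepsilon$ and of any other index.

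For a fixed disc $B$ about $0$ and $0<\delta\le\varepsilon$, a change of variables gives

$$\big\|\delta^{-1}\big(w(\delta\,\cdot)-w(0)\big)\big\|_{W^{k+3,p}(B)}\le C\|w\|_{3,p},\tag{3.1}$$
$$\|\varepsilon w(\varepsilon\,\cdot)\|_{W^{k+1,1}(B)}\le C\|w\|_{1,p_0},\tag{3.2}$$
$$\|\varepsilon w(\cdot/\varepsilon)\|_{2,p}\le C\gamma^3\|w\|_{W^{k+2,p}}\quad\text{if }\operatorname{supp}w\subset B.\tag{3.3}$$

In (3.1), derivatives of order $i\ge3$ carry the factor $\delta^{i-1-2/p}\le\varepsilon^{i-3}$. Those of order at most one are controlled through $W^{3,p}\subset C^1$, and those of order two by interpolation. In (3.2), the term of order zero is controlled through $W^{1,1}\subset L^2$. In (3.3) we used $2/p-1=3/7$.

For $X$ near the identity in $W^{3,p}_\varepsilon$, put $A=\operatorname{cof}\nabla X$ and $\nabla_X=A\nabla$. A subscript $X$ on a differential operator means that $\nabla$ is replaced by $\nabla_X$. Extend $\mathrm n$ as the gradient of a smooth function equal to the signed distance near $\Gamma$, and extend $\tau$ by rotating $\mathrm n$.

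Replace $\nabla,\mathrm n,\tau$ in (2.2) by $\nabla_X,\mathrm n(X),\tau(X)$. For $(j,\tilde p)=(1,p)$ and $(0,p_0)$, the resulting operator between the weighted spaces depends uniformly smoothly on $X$. It is invertible at the identity, and hence in a fixed neighbourhood of it. We obtain operators $G_X:W^{j,\tilde p}_\varepsilon\to W_\varepsilon^{j+2,\tilde p}$, and we define
$$\mathcal K_Xw=G_X(A\nabla^\perp\Delta_D^{-1}w),\qquad\mathcal K_X^*w=-\Delta_D^{-1}\operatorname{curl}(A^TG_Xw).$$
These map $W_\varepsilon^{0,p}\to W_\varepsilon^{3,p}$ and $W_\varepsilon^{0,p_0}\to W_\varepsilon^{3,p_0}$, respectively, and are uniformly smooth in $X$.

If $X$ is an area-preserving diffeomorphism of $\overline{\mathcal O}$, then $G_X(w\circ X)=(Gw)\circ X$. The same relation holds for $\mathcal K_X$ and $\mathcal K^*_X$, because
$$\operatorname{curl}(\nabla X^T\,w\circ X)=(\operatorname{curl}w)\circ X,\qquad\nabla^\perp(\psi\circ X)=A^T(\nabla^\perp\psi)\circ X.$$

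Fix a radial $\Psi\in C_c^\infty(B_1)$ with $\Psi\ge0$, $\widehat\Psi\ge0$ and $\int\Psi=1$. Let $\Psi_\varepsilon=\varepsilon^{-2}\Psi(\cdot/\varepsilon)$, so that $\|\Psi_\varepsilon\|_{0,p_0}\le C/\gamma$. Define
$$\mathcal Iw(t)=\int_0^te^{-\kappa(t-t')}w(t')\,dt',\qquad\mathcal I^*w(t)=\int_t^Te^{-\kappa(t'-t)}w(t')\,dt'.$$

Our unknown is $U=(Y,\Lambda,m)\in E=L^\infty W^{3,p}_\varepsilon\times L^\infty W_\varepsilon^{2,p}\times\mathbb R^2$. Its components represent the velocity, the adjoint state and a multiplier. We associate with it

$$
\begin{aligned}
&Z(t)=\int_{t_1}^tY,\qquad X=\mathrm{id}+Z,\qquad \ell(Y)=\int_{\mathcal O}\Psi_\varepsilon Z(t_2),\\
&\Omega=\mathcal I\big(\kappa\operatorname{curl}_XY-\lambda^{-1}\Delta_X\Lambda\big),\qquad V=\gamma\,1_{(t_1,t_2)}\Psi_\varepsilon\,A\,\nabla X(t_2)^Tm,\\
&\Lambda^\flat=\mathcal I^*\mathcal K_X^*\big(\Omega\nabla_X\Lambda-\kappa\nabla_X^\perp\Lambda-Y+V\big).
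\end{aligned}
$$

For $\zeta\in\mathbb R^2$, we study the system

$$
\mathcal E(U):=\big(Y-\mathcal K_X\Omega,\ \Lambda-\Lambda^\flat,\ \ell(Y)\big)=\big(0,\ \mathcal I^*[\phi(\cdot,X)],\ \varepsilon\zeta\big). \tag{3.4}
$$

This is the optimality system under the constraint that the particles near $0$ at time $t_1$ have mean displacement $\varepsilon\zeta$ at time $t_2$. On a fixed ball about $0$, the maps $\mathcal E:E\to E$ and $U\mapsto\Lambda^\flat\in L^\infty W_\varepsilon^{3,p_0}$ are uniformly smooth and vanish at $0$.

**Lemma 3.1.** *Let $U$ be a small solution of (3.4). Then each $X(t)$ is an area-preserving diffeomorphism of $\overline{\mathcal O}$. The functions $(y,q,\chi,v)=(Y,\Omega,\Lambda,V)\circ X^{-1}$ and $u=-\lambda^{-1}\nabla^\perp\chi$ satisfy (2.4) and (2.6). In particular, $y=S(u)$.*

**Proof.** By the definition of $G_X$, we have $Y\cdot\mathrm n(X)=0$ on $\Gamma$ and $\operatorname{div}_XY=c(t)$. The first relation shows that $X(t)$ maps $\Gamma$ into $\Gamma$. Being $C^1$-close to the identity, $X(t)$ is therefore a diffeomorphism of $\overline{\mathcal O}$. The second relation reads $\partial_t\det\nabla X=c(t)$, and integration over $\mathcal O$ gives $c=0$. The first two equations of (3.4) are now (2.4) and (2.6) integrated along the flow. ∎

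**Lemma 3.2.** *The operator $\mathcal E'(0)$ is invertible and $\|\mathcal E'(0)^{-1}\|\le C/\gamma$. There is a symmetric matrix $M$, with eigenvalues in an interval $[M_-,M_+]\subset(0,\infty)$ independent of $\varepsilon$, such that $(Y,\Lambda,m)=\mathcal E'(0)^{-1}(0,0,\zeta)$ satisfies*
$$\int_Q|Y|^2+\lambda^{-1}|\nabla\Lambda|^2=M\zeta\cdot\zeta.$$

**Proof.** Without the multiplier and the constraint, the linearization is
$$\mathcal E_0(Y,\Lambda)=\big(Y-\mathcal K\mathcal I(\kappa\operatorname{curl}Y-\lambda^{-1}\Delta\Lambda),\ \Lambda+\mathcal I^*\mathcal K^*(\kappa\nabla^\perp\Lambda+Y)\big).$$
On $L^\infty W^{3+i,p}\times L^\infty W^{2+i,p}$, it differs from the isomorphism $(Y,\Lambda)\mapsto(Y+\lambda^{-1}\mathcal K\mathcal I\Delta\Lambda,\Lambda)$ by an operator that gains regularity in both time and space. That operator is compact, so $\mathcal E_0$ is Fredholm of index zero.

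Let $S_0=(1-\kappa\mathcal IG)^{-1}\mathcal IG$ be the solution operator of (2.1) linearized at rest. It is bounded from $L^2(Q)$ to $L^\infty H^2\subset L^\infty(Q)$. Suppose that $\mathcal E_0(Y,\Lambda)=(0,\mathcal I^*\mathcal K^*v)$, and put $w=-\lambda^{-1}\nabla^\perp\Lambda$. The relations $\mathcal K\operatorname{curl}=G$ and $\nabla^\perp\mathcal K^*=-G$ give
$$Y=S_0w,\qquad(\lambda+S_0^*S_0)w=S_0^*v.$$
Taking $v=0$ shows that $\mathcal E_0$ is injective. It is therefore invertible for each $i\le k$, and hence uniformly invertible in the weighted norms.

Now take $v=v_m=1_{(t_1,t_2)}\Psi_\varepsilon m$. The corresponding solution $(Y_m,\Lambda_m)$ has norm at most $C|m|/\gamma$, and
$$m'\cdot\ell(Y_m)=\big((\lambda+S_0^*S_0)^{-1}S_0^*v_m,\ S_0^*v_{m'}\big)_{L^2(Q)}.$$
The norm $\|S_0^*v_m\|_{L^2(Q)}$ is the supremum of $m\cdot\ell(S_0w)$ over the unit ball of $L^2(Q)$, so it is at most $C|m|$. It is also at least $|m|/C$. To see this, choose $\psi\in C_c^\infty(\mathcal O)$, linear in $m$, with $\nabla^\perp\psi=m$ near $0$. Then $t\nabla^\perp\psi=S_0w$ for $w=\upsilon(\nabla^\perp\psi)-\nu t\Delta\nabla^\perp\psi$.

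Consequently $\ell(Y_m)=M^{-1}m$ with $M$ as stated, and
$$\int_Q|Y_m|^2+\lambda^{-1}|\nabla\Lambda_m|^2=M^{-1}m\cdot m.$$
Given data $(w_1,w_2,\zeta)$, let $(Y',\Lambda')=\mathcal E_0^{-1}(w_1,w_2)$. The unique solution of $\mathcal E'(0)U=(w_1,w_2,\zeta)$ is
$$(Y,\Lambda)=(Y',\Lambda')+(Y_{\gamma m},\Lambda_{\gamma m}),\qquad\gamma m=M(\zeta-\ell(Y')).$$
Both assertions follow. ∎

### 3.2. A family of targets

The operator $\lambda^{-1}\mathcal I\mathcal I^*$ has the Lipschitz kernel
$$\mathsf k(t,t')=\lambda^{-1}\int_0^{\min(t,t')}e^{-\kappa(t+t'-2t'')}dt''.$$
Put $c_1=\mathsf k(t_2,t_1)>0$ and $c_2=\mathsf k(t_2,t_2)$. The first pattern $\Phi$ and the associated convolution operator $\mathcal L$ are
$$\Phi=\sum_{l\ge0}\Phi_l,\qquad\Phi_l=2^{-ls}\Psi(2^l\cdot),\qquad\mathcal Lh=c_1\,\Phi*\Delta^{N+1}h .$$
Fix $\eta\in C_c^\infty(B_3)$ with $0\le\eta\le1$ and $\eta=1$ on $B_2$.

**Lemma 3.3.** *For $R_0\ge11$ there is a bounded linear map $\mathcal R$ from $C^r$ functions supported in $\overline B_3$ to $C^{\beta+2N}$ functions supported in $B_{3R_0}$ such that*
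$$\mathcal L\mathcal Rf=f\ \text{ in }B_{R_0},\qquad|\mathcal L\mathcal Rf|\le CR_0^{-1}\|f\|_{C^r}\ \text{ outside }B_{R_0},$$
*with $C$ independent of $R_0$.*

**Proof.** We have $\widehat\Phi(z)=\sum_l2^{-l(s+2)}\widehat\Psi(2^{-l}z)$. All terms are nonnegative, and $\widehat\Psi\ge\frac12$ on $B_1$. Hence
$$\widehat\Phi(z)\ge C^{-1}(1+|z|)^{-s-2},\qquad|\nabla^i\widehat\Phi(z)|\le C_i(1+|z|)^{-s-2-i}.$$
Thus $1/\widehat\Phi$ is a symbol of order $s+2$. The corresponding Fourier multiplier $P$ maps $C^r$ to $C^{\beta-2}$, and $Pf$ is smooth and rapidly decreasing outside $B_4$.

Let $h'$ be the convolution of $c_1^{-1}Pf$ with the fundamental solution of $\Delta^{N+1}$, a multiple of $|x|^{2N}\log|x|$. Then $h'\in C^{\beta+2N}_{\rm loc}$ and $\mathcal Lh'=f$. Moreover,
$$|\nabla^ih'(x)|\le C_i|x|^{2N+1-i}\|f\|_{C^r}\qquad\text{for }|x|\ge10.$$
Since $\Phi$ is supported in $B_1$, we may take $\mathcal Rf=\eta(\cdot/R_0)h'$. ∎

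Choose $C_*$, independent of $\varepsilon$, so that $\|\eta\,(w-\frac12M\zeta\cdot\zeta)\|_{C^r}\le C_*$ whenever $\|w\|_{C^r(B_3)}\le2$. Define
$$
\begin{aligned}
\mathcal C&=\{f\in C^r(\mathbb R^2):\ \operatorname{supp}f\subset\overline B_3,\ \|f\|_{C^r}\le C_*\},\\
\mathcal S&=\{\sigma:\mathbb R^2\to\mathbb R^2:\ \|\sigma\|_\infty\le\gamma,\ \operatorname{Lip}\sigma\le\gamma\}.
\end{aligned}
$$
These convex sets are compact, for the $L^2$ norm and for locally uniform convergence, respectively. Fix $R_0$ so that $|\mathcal L\mathcal Rf|\le M_-$ outside $B_{R_0}$ for all $f\in\mathcal C$.

We attach a target to each pair $(f,\sigma)\in\mathcal C\times\mathcal S$. All estimates below are uniform in this pair. The role of $\sigma$ is to compensate for the difference between the displacement of the cusp and the mean displacement $\ell(Y)$.

Take $\rho\in C_c^\infty(B_1)$ with integral one and vanishing moments of orders $1$ to $[\beta]+2N$. Let $\rho_n=4^n\rho(2^n\cdot)$ for $n\ge0$, and $\rho_{-1}=0$. For $n\ge0$, set
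$$h=\mathcal Rf,\qquad h_n=(\rho_n-\rho_{n-1})*h,\qquad h_n^\sigma(x)=h_n\big(x-\rho_n*\sigma(x)\big),$$
$$F_n=\Delta^Nh_n,\qquad F_n^\sigma=\Delta^Nh_n^\sigma .$$
Then $h=\sum h_n$, and all these functions are supported in $B_{3R_0+2}$. We have $|\rho_n*\sigma-\sigma|\le C\gamma2^{-n}$ and $|\nabla^i\rho_n*\sigma|\le C_i\gamma2^{n(i-1)}$ for $i\ge1$. The usual mollifier estimates and the chain rule give

$$\|h_n\|_{C^i}+\|h_n^\sigma\|_{C^i}\le C_i2^{n(i-\beta-2N)},\qquad\|F_n\|_{C^i}+\|F^\sigma_n\|_{C^i}\le C_i2^{n(i-\beta)},\tag{3.5}$$
$$|F_n^\sigma(x)-F_n(x-\sigma(x))|\le C\gamma2^{-n\beta},\qquad\|F_n^\sigma-F_n\|_{C^2}\le C\gamma2^{n(3-\beta)}.\tag{3.6}$$

Let $\theta\in C_c^\infty(-1,1)$ be nonnegative with integral one. Put $\varepsilon_n=2^{-n}\varepsilon$ and $\theta_n=\varepsilon_n^{-1}\theta(\cdot/\varepsilon_n)$. Define

$$
\phi_{-1}=\varepsilon\sum_{l\ge0}\theta_l(t-t_1)\Phi_l\Big(\frac x\varepsilon\Big),\qquad\phi_n=\varepsilon\,\theta_n(t-t_2)F_n^\sigma\Big(\frac x\varepsilon\Big)\ \ (n\ge0),\qquad\phi=\sum_{n\ge-1}\phi_n. \tag{3.7}
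$$

Each spatial scale is thus displayed for a time comparable to that scale. The series converge in $C^{k-1}$, so $y_d=-\upsilon(\nabla^\perp\phi)$ is a divergence-free field in $C^d_c(Q)$. By scaling,

$$\|\phi\|_{L^1L^2}\le C\varepsilon^2,\qquad\|\phi\|_{L^1W^{2,p}}\le C\gamma^3,\qquad\|\phi\|_{L^1H^2}\le C_\phi,\tag{3.8}$$

where $C_\phi$ depends only on $\mathcal O,\alpha,\nu,\lambda,T,d$. We set
$$L_0=\lambda^{-1}\sqrt T\,(2C_\phi+2).$$
From now on $\mathcal B_{L_0}\subset\mathcal U_{ad}\subset\mathcal B_L$ for some $L$, and constants may depend on $L$.

**Lemma 3.4.** *There is $R\ge3$, independent of $\varepsilon$, such that every $u\in\mathcal M(y_d)$ satisfies $u=-\lambda^{-1}\nabla^\perp\chi$, where $\chi$ solves (2.6) with $v=0$, and*
$$T\|y\|_{L^\infty(Q)}\le R\varepsilon,\qquad\|y\|_{L^\infty W^{3,p}}+\|\chi\|_{L^\infty W^{2,p}}\le C\gamma^3.$$

**Proof.** Since $J_\phi(u)\le J_\phi(0)=0$, Lemma 2.1 and (3.8) give
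$$\frac\lambda2\|u\|^2_{L^2(Q)}\le\|\phi\|_{L^1L^2}\|q\|_{L^\infty L^2}\le C\varepsilon^2.$$
Hence $\|y\|_{L^\infty H^2}\le C\varepsilon$, which is the first estimate. Interpolation with the $H^3$ bound gives $\|y\|_{L^\infty W^{2,4}}\le C\varepsilon^{1/2}$. Lemma 2.3 then provides $\chi$ with
$$\|\chi\|_{L^\infty W^{2,p}}\le C\gamma^3,\qquad\|\chi\|_{L^\infty H^2}\le2C_\phi+1.$$
In particular, $u^\sharp=-\lambda^{-1}\nabla^\perp\chi$ is admissible.

Apply (2.7) with $u'=u+\delta(u^\sharp-u)$, $0<\delta<1$. The function $\bar y\cdot\nabla\chi$ belongs to $H_0^1$, because $\bar y$ is tangent to $\Gamma$ and $\chi$ vanishes there. Therefore
$$\Big|\int_{\mathcal O}\bar q\,\bar y\cdot\nabla\chi\Big|\le C\|\bar y\|_{H^2}^2\|\chi\|_{H^2}\le C\delta^2,$$
and optimality gives $0\le-\lambda\delta\|u^\sharp-u\|^2_{L^2(Q)}+C\delta^2$. Thus $u=u^\sharp$.

Finally, integrating (2.4) along the flow and applying Gronwall's lemma, we obtain $\|q\|_{L^\infty L^p}\le C\|\Delta\chi\|_{L^\infty L^p}$. The bound on $y=\mathcal Kq$ follows. ∎

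### 3.3. A disc containing all optimal controls

We switch on the terms of (3.7) one after another. For $\xi\in[-1,\infty]$, let
$$\phi^\xi=\sum_{n\ge-1}\xi_n\phi_n,\qquad\xi_n=\min\big(1,(\xi-n)_+\big),\qquad\mu=2^\xi.$$
Thus $\phi^{-1}=0$ and $\phi^\infty=\phi$. Below, *bi-Lipschitz* refers to both norms, that of $L^2(Q)$ and that of $\mathcal U$, with constants that may depend on $\varepsilon$.

**Lemma 3.5.** *For $|\zeta|\le R$, system (3.4) with $\phi^\xi$ in place of $\phi$ has a solution $U^\xi_\zeta$ of norm at most $C\gamma^2$. It is Lipschitz in $\xi$, and continuous in $(f,\sigma)$ uniformly in $\zeta$. For $\xi<\infty$ and $i\ge1$,*

$$\|\partial_\zeta^iU_\zeta^\xi\|_E\le C_i\gamma^2\mu^{i-1},\qquad\|U_\zeta^\xi-U_\zeta^\infty\|_E\le C\gamma^2\mu^{-1}.\tag{3.9}$$

*Let $u_\zeta^\xi$ be the control given by Lemma 3.1, and $u_\zeta=u_\zeta^\infty$. Then $\zeta\mapsto u_\zeta$ is a bi-Lipschitz map into the interior of $\mathcal B_{L_0}$, and its range contains $\mathcal M(y_d)$.*

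**Proof.** *Step 1: the source term.* For smooth $F$, the map $w\mapsto F(\mathrm{id}+w)$ is smooth on $W^{k+3,p}$ of a fixed disc. On bounded sets, its $i$-th derivative is at most $C_i\|F\|_{C^{k+3+i}}$. We apply this to each term of $\phi^\xi(t,X)$, for small $Y$.

For $|t-t_1|\le\varepsilon_l$, put $Z_l(t,b)=\varepsilon_l^{-1}Z(t,\varepsilon_lb)$. We have $|Z(t,\cdot)|\le C\varepsilon_l\|Y\|$. Together with (3.1), this shows that the linear map $Y\mapsto Z_l(t)\in W^{k+3,p}(B_2)$ is bounded uniformly in $l$, $t$ and $\varepsilon$. Moreover,
$$\Phi_l\big(X(t,\varepsilon_lb)/\varepsilon\big)=2^{-ls}\Psi\big(b+Z_l(t,b)\big),$$
and this function of $b$ is supported in $B_2$. By (3.3) and scaling, the $l$-th term of $\phi_{-1}(\cdot,X)$ and each of its derivatives with respect to $Y$ are bounded in $L^1W^{2,p}_\varepsilon$ by
$$C\gamma^32^{l(k+2-2/p-s)}=C\gamma^32^{-5l/28}.$$

For $|t-t_2|\le\varepsilon$, put
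$$\tilde Z(t,b)=\varepsilon^{-1}\big(Z(t,\varepsilon b)-\ell(Y)\big),\qquad\Xi(t,b)=b+\zeta+\tilde Z(t,b).$$
The last equation of (3.4) says exactly that $\Xi(t,b)=X(t,\varepsilon b)/\varepsilon$. We therefore obtain an equivalent system if we replace $F^\sigma_n(X/\varepsilon)$ by $F_n^\sigma(\Xi)$. Denote the resulting source term by $\mathcal N^\xi(Y,\zeta)$.

Since $|\tilde Z(t,b)|\le C\|Y\|(1+|b|)$, the functions $h_n^\sigma(\Xi)$ and $F^\sigma_n(\Xi)$ have compact support in the fixed disc
$$B=B_{3R_0+R+4}.$$
By (3.1), the linear map $Y\mapsto\tilde Z(t)\in W^{k+3,p}(B)$ is uniformly bounded. By (3.5), the $i$-th derivative of $(Y,\zeta)\mapsto F_n^\sigma(\Xi)\in W^{k+3,p}(B)$ is then at most

$$C_i2^{n(k+3+i-\beta)}=C_i2^{n(i-3/2)}.\tag{3.10}$$

Summing and using (3.3), we obtain, with values in $L^\infty W_\varepsilon^{2,p}$,
$$\|(\mathcal N^\xi)^{(i)}\|\le C_i\gamma^3\mu^{(i-1)_+}\quad(i\ge0),\qquad\|\mathcal N^\xi-\mathcal N^\infty\|\le C\gamma^3\mu^{-1}.$$
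The bounds for $i=0,1$ also hold at $\xi=\infty$.

*Step 2: contraction.* Write $U=\gamma\hat U$. The system becomes $\hat U=\mathcal T_0(\hat U)+\mathcal T_1(\hat U,\zeta)$, where
$$\mathcal T_0(\hat U)=\hat U-\gamma^{-1}\mathcal E'(0)^{-1}\mathcal E(\gamma\hat U),\qquad\mathcal T_1=\gamma^{-1}\mathcal E'(0)^{-1}(0,\mathcal N^\xi,\varepsilon\zeta).$$
By Lemma 3.2, $\mathcal T_0$ is uniformly smooth and vanishes to second order at $0$. Also $\|\mathcal T_1^{(i)}\|\le C_i\gamma\mu^{(i-1)_+}$. Hence $\mathcal T_0+\mathcal T_1$ is a $\frac12$-contraction of a small ball of fixed radius, and its fixed point satisfies $\|\hat U\|\le C\gamma$.

Differentiate the fixed point equation $i$ times in $\zeta$, and assume that $\|\partial_\zeta^j\hat U\|\le C\gamma\mu^{j-1}$ for $1\le j<i$. The terms containing $\partial^i_\zeta\hat U$ are absorbed on the left. Any other term containing $\mathcal T_0^{(j)}$ is $O(\gamma^2\mu^{i-j})$, and any other term containing $\mathcal T_1^{(j)}$ is $O(\gamma\mu^{j-1}\mu^{i-j})$. This proves the first estimate in (3.9) by induction.

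The second estimate and the Lipschitz dependence on $\xi$ follow from the stability of fixed points. So does the continuity in $(f,\sigma)$, because each $F_n^\sigma$ depends continuously on this pair in every $C^i$, and the tails of the series are uniformly small.

*Step 3: the controls $u_\zeta$.* Lemma 2.3 applies with $\mathsf a\le C\gamma^2$. It gives $\|\chi\|_{L^\infty H^2}\le2C_\phi+1$, so $\|u_\zeta\|_{\mathcal U}<L_0$.

By (3.9), $U_\zeta^\infty$ is Lipschitz in $\zeta$. Since $k\ge5$, so is $u_\zeta\in\mathcal U$. Conversely, Gronwall's lemma for the flows and Lemma 2.1 give
$$\varepsilon|\zeta-\zeta'|\le C\|S(u_\zeta)-S(u_{\zeta'})\|_{L^\infty(Q)}\le C\|u_\zeta-u_{\zeta'}\|_{L^2(Q)}.$$

Finally, let $u\in\mathcal M(y_d)$, and let $X$ be the flow of its state with $X(t_1)=\mathrm{id}$. By Lemma 3.4, $U=(y\circ X,\chi\circ X,0)$ solves (3.4) for some $|\zeta|\le R$. The standard estimates for flows of $W^{3,p}$ fields [6] show that $U$ has norm at most $C\gamma^3$ in the unweighted space $L^\infty W^{3,p}\times L^\infty W^{2,p}\times\mathbb R^2$.

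Section 3.1 and Steps 1–2 remain valid, for the same $\phi$, when $k$ is replaced by $0$ in the function spaces. The contraction therefore gives uniqueness in a ball of the unweighted space whose radius is a fixed multiple of $\gamma$. Both $U$ and $U_\zeta^\infty$ lie in that ball, so $u=u_\zeta$. ∎

## 4. Non-uniqueness results for the control problem $(\mathcal P)$

By Lemma 3.5, solving $(\mathcal P)$ amounts to minimizing $\mathcal J^\infty$ over $\overline B_R$, where
$$\mathcal J^\xi(\zeta)=\varepsilon^{-2}J_{\phi^\xi}(u_\zeta^\xi).$$
We first compute this function up to an error that is small in $C^r$, the space containing $f$. We then cancel the error by a fixed point argument.

### 4.1. The reduced cost

For the solution $U^\xi_\zeta$, let $\tilde\Omega(t,b)=\varepsilon\Omega(t,\varepsilon b)$ be the rescaled potential vorticity. We compare it with the sum of
$$\omega_0^0=-c_1\Delta\Phi_0-c_2\sum_{n\ge0}\xi_n\Delta F_n(\cdot+\zeta),\qquad\omega_l^0=-c_1\Delta\Phi_l\quad(l\ge1).$$

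**Lemma 4.1.** *For $\xi<\infty$ we have $\tilde\Omega=\sum_{l\ge0}\omega_l$ on $(0,T)\times B$, where $\omega_l$ is supported in $|b|\le2^{1-l}$ for $l\ge1$, and*

$$\|\partial_\zeta^i\omega_l(t)\|_{W^{j,1}(B)}\le C_i\mu^i2^{l(j-s)}\qquad(i\ge0,\ 0\le j\le k+1),\tag{4.1}$$
$$\|\omega_l(t)-\omega_l^0\|_{L^1(B)}\le C\gamma2^{-ls}\qquad(|t-t_2|\le\varepsilon).\tag{4.2}$$

*If $\xi\le0$, then $\tilde\Omega\in L^\infty L^1(B)$ is given by a uniformly smooth function of $U^\xi_\zeta$ alone.*

**Proof.** Insert $\Lambda=\Lambda^\flat+\mathcal N^\xi$ into the definition of $\Omega$. This produces three contributions.

The first is $\mathcal I(\kappa\operatorname{curl}_XY-\lambda^{-1}\Delta_X\Lambda^\flat)$. It is a uniformly smooth function of $U$ with values in $L^\infty W^{1,p_0}_\varepsilon$, and it vanishes at $U=0$. By (3.2), its rescaling has the same properties in $L^\infty W^{k+1,1}(B)$.

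The second comes from $\phi_{-1}$. After rescaling, it equals $\sum_l2^{l(2-s)}w_l(t,2^lb)$, where
$$w_l=-\xi_{-1}\lambda^{-1}\mathcal I\,\Delta_l\,\mathcal I^*\big[\theta_l(\cdot-t_1)\Psi(\mathrm{id}+Z_l)\big],\qquad\Delta_l=\sum_i\Big(\sum_jA_{ij}(t,\varepsilon_l\,\cdot)\,\partial_j\Big)^2.$$
By (3.1), $A(t,\varepsilon_l\,\cdot)$ is a uniformly bounded affine function of $Y$ with values in $W^{k+2,p}$ of any fixed disc. Hence $w_l\in L^\infty W^{k+1,p}$ is supported in $B_2$ and is uniformly smooth in $Y$. For $Y=0$ and $|t-t_2|\le\varepsilon$, it equals $-\xi_{-1}(c_1+O(\varepsilon))\Delta\Psi$.

The third contribution is, after rescaling,
$$-\lambda^{-1}\mathcal I\,\Delta_0\,\mathcal I^*\sum_{n\ge0}\xi_n\theta_n(\cdot-t_2)F_n^\sigma(\Xi).$$
It is absent if $\xi\le0$. By (3.10), its $i$-th derivative in $(Y,\zeta)$ is at most $C_i\mu^{(i-1)_+}$ in $L^\infty W^{k+1,p}(B)$. For $Y=0$ and $|t-t_2|\le\varepsilon$, it equals $-c_2\sum_{n\ge0}\xi_n\Delta F_n(\cdot+\zeta)+O(\gamma)$ uniformly, by (3.6).

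Put $\omega_l=2^{l(2-s)}w_l(t,2^lb)$, and add the first and third contributions to $\omega_0$. Then (4.1) follows from (3.9) and the chain rule, and (4.2) from $\|U^\xi_\zeta\|\le C\gamma^2$. Here, when $\xi<0$, the constant $c_1$ in $\omega_l^0$ is to be read as $\xi_{-1}c_1$; we use (4.2) only for $\xi\ge0$, where $\xi_{-1}=1$. The last assertion follows by summing the first two contributions in $L^1(B)$. ∎

Define a constant $c$ and a function $e$ on $\overline B_R$ by

$$\mathcal J^\infty(\zeta)=c+\tfrac12M\zeta\cdot\zeta+\mathcal Lh(\zeta)+e(\zeta),\qquad e(0)=0.\tag{4.3}$$

Let $Z_*(\zeta)$ be the value of $\tilde Z(t_2,0)$ for the solution $U_\zeta^\infty$. The particle carrying the cusp is at $\varepsilon(\zeta+Z_*(\zeta))$ at time $t_2$. By Lemma 3.5, $\|Z_*\|_\infty+\operatorname{Lip}Z_*\le C\gamma^2$.

**Lemma 4.2.** *Suppose that*

$$\sigma\big(\zeta+Z_*(\zeta)\big)=Z_*(\zeta)\qquad\text{for }|\zeta|\le R.\tag{4.4}$$

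*Then $\|e\|_{C^r(B_R)}\to0$ as $\varepsilon\to0$, uniformly over such pairs $(f,\sigma)$.*

**Proof.** *Step 1: the derivative in $\xi$.* We claim that, for $n<\xi<n+1$,

$$\partial_\xi\mathcal J^\xi(\zeta)=-\Theta^\xi(\zeta),\qquad\Theta^\xi(\zeta):=\varepsilon^{-2}\int_Q\phi_nq,\tag{4.5}$$

where $q$ is the potential vorticity of $u=u_\zeta^\xi$. Fix $\varepsilon$ and let $u'=u_\zeta^{\xi+\delta}$. By Lemma 3.5, the differences $\bar u,\bar y,\bar q$ are $O(\delta)$ in $L^\infty C^1$. The two flows agree at $t_1$, so variation of constants gives
$$X'(t_2)-X(t_2)=\int_{t_1}^{t_2}\nabla X(t_2)\nabla X(t)^{-1}\bar y(t,X(t))\,dt+O(\delta^2).$$
Multiply by $\gamma\Psi_\varepsilon m$ and integrate over $\mathcal O$. The left side vanishes, since both solutions have mean displacement $\varepsilon\zeta$. By the definition of $V$, we obtain $\int_Qv\cdot\bar y=O(\delta^2)$.

As $\lambda u+\nabla^\perp\chi=0$, identity (2.7) gives $J_{\phi^\xi}(u')-J_{\phi^\xi}(u)=O(\delta^2)$. This proves (4.5). Consequently
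$$\mathcal J^\infty=\mathcal J^{-1}-\int_{-1}^\infty\Theta^\xi\,d\xi.$$

*Step 2: the range $\xi\le0$.* For $\xi=-1$ the source vanishes, and $\mathcal T_1=\gamma\mathcal E'(0)^{-1}(0,0,\gamma^5\zeta)$. Thus $U/\gamma$ is a uniformly smooth function of $\gamma^5\zeta$, vanishing at $\zeta=0$. Since
$$\mathcal J^{-1}=\frac1{2\varepsilon^2}\int_Q|Y|^2+\lambda^{-1}|\nabla_X\Lambda|^2,$$
its derivatives of order $i\ge3$ are $O(\gamma^{5i-12})$. By Lemma 3.2, its Taylor polynomial of degree two at $0$ is $\frac12M\zeta\cdot\zeta$. Hence $\mathcal J^{-1}=\frac12M\zeta\cdot\zeta+O(\gamma^3)$ in every $C^i(B_R)$.

For $-1<\xi<0$,
$$\Theta^\xi=\sum_l\int\theta_l(t-t_1)\int_B2^{-ls}\Psi\big(2^lb+Z_l(t,2^lb)\big)\,\tilde\Omega(t,b)\,db\,dt.$$
By Lemma 4.1, this is a uniformly smooth function of $U_\zeta^\xi$ alone. By (3.9), its $\zeta$-derivatives of positive order are $O(\gamma^2)$.

*Step 3: bounds for $n<\xi<n+1$, $n\ge0$.* Here $\mu$ is comparable to $2^n$, and
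$$\Theta^\xi=\sum_{l\ge0}\Theta_l,\qquad\Theta_l=\int\theta_n(t-t_2)\int_BF_n^\sigma(\Xi)\,\omega_l\,db\,dt.$$
By (3.9), $\partial_\zeta^i\Xi=O(\mu^{i-1})$ in $C^{k+1}(\overline B)$ for $i\ge1$. Therefore $\partial_\zeta^i[F_n^\sigma(\Xi)\omega_l]$ is a finite sum of terms $(\partial^jF_n^\sigma)(\Xi)\,w$ with $j\le i$. By (4.1),
$$\|w\|_{L^1}\le C\mu^{i-j}2^{-ls},\qquad\|w\|_{W^{k+1,1}}\le C\mu^{i-j}2^{l/4}.$$

We estimate the integral of such a term in two ways. Directly, (3.5) gives the bound $C\mu^{i-\beta}2^{-ls}$. Alternatively, $\det\nabla\Xi=1$ and the rows of $A$ are divergence free, so
$$\int_B(\partial_\iota F)(\Xi)\,w\,db=-\int_BF(\Xi)\sum_{\iota'}A_{\iota\iota'}(t,\varepsilon b)\,\partial_{\iota'}w\,db$$
whenever $F(\Xi)$ has compact support in $B$. The coefficients $A(t,\varepsilon\,\cdot)$ are bounded in $C^k$. Since $F_n^\sigma=\Delta^Nh_n^\sigma$, we may apply this formula $2N=k+1$ times. By (3.5), this gives the bound $C\mu^{i-\beta-k-1}2^{l/4}$. Together,

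$$|\partial_\zeta^i\Theta_l|\le C_i2^{n(i-r)}\min\big(2^{(n-l)s},\,2^{-(n-l)/4}\big).\tag{4.6}$$

The same estimate holds for the model terms $\Theta^0_l=\int_BF_n(b+\zeta)\,\omega^0_l\,db$. Since $\Phi$ is even,
$$\sum_l\Theta_l^0=-\mathcal Lh_n(\zeta)+c^\xi,\qquad c^\xi=-c_2\sum_{n'\ge0}\xi_{n'}\int_{\mathbb R^2}F_n\Delta F_{n'}.$$
The constant $c^\xi$ is independent of $\zeta$ and is $O(2^{-n\beta})$. Put $e^\xi=\sum_l(\Theta_l-\Theta_l^0)$. Summing (4.6), we obtain $\|e^\xi\|_{C^i}\le C_i2^{n(i-r)}$.

*Step 4: smallness.* Let $|t-t_2|\le\varepsilon_n$. We have $|\nabla_b\tilde Z|+\varepsilon|\partial_t\tilde Z|\le C\gamma^2$. Together with the second estimate in (3.9), this gives
$$|\tilde Z(t,b)-Z_*(\zeta)|\le C\gamma^2(|b|+2^{-n}).$$
By (4.4) and $\operatorname{Lip}\sigma\le\gamma$, it follows that
$$|\Xi-\sigma(\Xi)-(b+\zeta)|\le C\gamma(|b|+2^{-n}).$$
On the support of $\omega_l^0$ we have $|b|\le C2^{-l}$. There, (3.5) and (3.6) give
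$$|F_n^\sigma(\Xi)-F_n(b+\zeta)|\le C\gamma2^{-n\beta}(1+2^{n-l}).$$
Combining this with (4.2) and $\|\omega_l^0\|_{L^1}\le C2^{-ls}$, we find
$$2^{nr}|\Theta_l-\Theta_l^0|\le C\gamma\,2^{(n-l)s}(1+2^{n-l}).$$

For fixed $n-l$, the right side tends to zero with $\varepsilon$. By (4.6), the left side is also dominated by a fixed summable function of $n-l\in\mathbb Z$. Dominated convergence gives $\|e^\xi\|_{C^0}\le o(1)2^{-nr}$, uniformly in $n$ and $\xi$.

Interpolating with Step 3, we see that $e_n=\int_n^{n+1}e^\xi d\xi$ satisfies
$$\|e_n\|_{C^i}\le o(1)\,2^{n(i-r)},\qquad0\le i\le[r]+1.$$
Since $r$ is not an integer, these bounds imply $\|\sum_ne_n\|_{C^r}=o(1)$. Finally, $\sum_n\mathcal Lh_n=\mathcal Lh$, and Steps 1 and 2 complete the proof. ∎

### 4.2. The set of optimal controls

**Theorem 4.3.** *Let $\mathcal O$ be a smooth, bounded, simply connected plane domain, let $\alpha,\nu,\lambda,T>0$, and let $d\ge1$ be an integer. There are $L_0$ and $r$, depending only on these data, such that the following holds for problem $(\mathcal P)$ with the fluid initially at rest.*

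*Let $\mathcal U_{ad}\subset\mathcal U$ be bounded, closed and convex, with $\mathcal B_{L_0}\subset\mathcal U_{ad}$. Let $g\in C^\infty(\overline B_3)$ be nonnegative, with $\|g\|_{C^r}\le1$ and with a nonempty zero set contained in $\overline B_1$. Then there exist $\varepsilon\in(0,1)$, a divergence-free target $y_d\in C_c^d(Q)$, and a bi-Lipschitz map $\zeta\mapsto u_\zeta$ from $\overline B_2$ into the interior of $\mathcal U_{ad}$, such that*
$$J(u_\zeta)=\min_{\mathcal U_{ad}}J+\varepsilon^2g(\zeta)\quad\text{for }|\zeta|\le2,\qquad\mathcal M(y_d)=\{u_\zeta:\ g(\zeta)=0\}.$$

**Proof.** Each pair $(f,\sigma)\in\mathcal C\times\mathcal S$ determines a target, and hence continuous functions $e$ and $Z_*$. Extend $Z_*$ to $\mathbb R^2$ by composing it with the nearest point projection onto $\overline B_R$. Let $\Pi$ be the nearest point projection of $L^2(\mathbb R^2)$ onto $\mathcal C$. Consider the map
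$$(f,\sigma)\longmapsto\Big(\Pi\big[\eta\,(g-\tfrac12M\zeta\cdot\zeta-e)\big],\ \ Z_*\circ(\mathrm{id}+Z_*)^{-1}\Big).$$
Its second component has supremum and Lipschitz constant at most $C\gamma^2\le\gamma$. Thus it maps $\mathcal C\times\mathcal S$ into itself. It is continuous by Lemma 3.5, so the Schauder–Tychonoff theorem provides a fixed point.

At the fixed point, (4.4) holds. For small $\varepsilon$, Lemma 4.2 gives $\|e\|_{C^r}\le\min(1,M_-)$. By the choice of $C_*$, the argument of $\Pi$ then already belongs to $\mathcal C$. Therefore
$$f=\eta\,(g-\tfrac12M\zeta\cdot\zeta-e).$$
Substituting in (4.3), we obtain on $\overline B_R$
$$\mathcal J^\infty-c=\eta g+(1-\eta)\big(\tfrac12M\zeta\cdot\zeta+e\big)+(\mathcal L\mathcal Rf-f).$$

The last term vanishes in $B_{R_0}$ and has modulus at most $M_-$ elsewhere. Hence the right side equals $g$ on $\overline B_2$. For $|\zeta|\ge2$ we have $\frac12M\zeta\cdot\zeta+e\ge M_-(\frac12|\zeta|^2-1)$, and $g>0$ on $\overline B_3\setminus B_2$. The right side is therefore strictly positive for $|\zeta|\ge2$.

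By Lemmas 2.1 and 3.5, all the $u_\zeta$ are admissible, and they include every element of the nonempty set $\mathcal M(y_d)$. The theorem follows. ∎

**Theorem 4.4.** *Let the data and $\mathcal U_{ad}$ be as in Theorem 4.3.*

*(i) For every nonempty compact $K\subset\mathbb R^2$ there is a divergence-free target $y_d\in C^d_c(Q)$ such that $\mathcal M(y_d)$ lies in the interior of $\mathcal U_{ad}$ and is bi-Lipschitz homeomorphic to $K$.*

*(ii) For every nondecreasing $\varpi:(0,\infty)\to(0,\infty)$ there is such a target with a unique optimal control $u^*$, interior to $\mathcal U_{ad}$, and there are admissible controls $u_n\ne u^*$ converging to $u^*$ in $\mathcal U$, such that*
$$J(u_n)-J(u^*)\le\varpi\big(\|u_n-u^*\|_{L^2(Q)}\big).$$

**Proof.** (i) After a dilation, we may assume that $K\subset\overline B_1$. Every closed set is the zero set of a nonnegative smooth function. Apply Theorem 4.3 to a small multiple of such a function.

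(ii) Summing bumps on dyadic annuli with sufficiently small coefficients, we construct $g$ as in Theorem 4.3 with $g(0)=0$ and $0<g(\zeta)\le\varpi(|\zeta|^2)$ for $\zeta\neq0$. The unique optimal control $u^*$ corresponds to $\zeta=0$. For small $\zeta$, the bi-Lipschitz property gives $|\zeta|^2\le\|u_\zeta-u^*\|_{L^2(Q)}$. Any sequence of small nonzero $\zeta$ tending to $0$ provides the required controls. ∎

Thus $(\mathcal P)$ can have exactly $n$ solutions for any $n\ge1$, or countably many. Its solutions can also form an arc, a disc, a Cantor set, or a set of any Hausdorff dimension in $[0,2]$. By (ii), uniqueness alone implies neither quadratic growth of the cost nor any weaker growth rate fixed in advance.

### 4.3. Comparison with the Navier–Stokes equations

A standard analytic Fredholm argument shows that the assumption $\alpha>0$ is necessary in Theorem 4.4(i).

**Theorem 4.5.** *Let $\alpha=0$ and $y_d\in L^2(Q)$. If $\mathcal M(y_d)$ lies in the interior of $\mathcal U_{ad}$, then it has finitely many connected components.*

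**Proof.** Let $\mathcal W=L^2(0,T;W)\cap H^1(0,T;L^2)$, which embeds compactly in $\mathcal U$. By the theory of strong solutions of the two-dimensional Navier–Stokes equations with slip (see [11]), the map $S:L^2(Q)\to\mathcal W$ is well defined and bounded on bounded sets. The linearized and adjoint equations are uniquely solvable in $\mathcal W$.

The state equation is quadratic, so the analytic implicit function theorem applies. It shows that $S(u)$ and the adjoint state $P(u)\in\mathcal W$ are real analytic in $u$. The map $P$ is also bounded on bounded sets.

Under our hypothesis, $\mathcal M(y_d)$ consists of the interior points of $\mathcal U_{ad}$ at which
$$\lambda u+P(u)=0,\qquad J(u)=\min_{\mathcal U_{ad}}J.$$
It is closed in $\mathcal U$ and bounded in $\mathcal W$, hence compact. The map $u\mapsto\lambda u+P(u)$ is analytic on $\mathcal U$, and its derivative is a compact perturbation of $\lambda\,\mathrm{Id}$. By Lyapunov–Schmidt reduction, $\mathcal M(y_d)$ is locally homeomorphic to a real analytic subset of a finite-dimensional space. Such sets are locally connected [5], and a compact, locally connected space has finitely many components. ∎

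The targets (3.7) have large $L^2$ norm, so Theorem 4.4 is consistent with the uniqueness theorem of [3], whose threshold grows with $\|y_d\|_{L^2(Q)}$. We have not treated nonzero initial data, small admissible sets or $C^\infty$ targets. It also remains open whether every compact subset of $\mathbb R^n$, $n\ge3$, can be realized.
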